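\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\PHI}{\bm{\Phi}}\newcommand{\DEL}{\bm{\Delta}}
\newcommand{\e}{\mathbf{e}}\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bphi}{\bm{\phi}}
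\newcommand{\btau}{\bm{\tau}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\FF}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\kt}{\tilde k}
\newcommand{\norm}[1]{\|#1\|}\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Top-$k$ Sparse PCA from Incomplete Data:\\ The Factor $k^2$ Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many elements of a data matrix must be read to find $k$
orthogonal sparse principal components. For an $n\times n$ matrix of stable rank
$\kt$, Kundu, Drineas and Magdon-Ismail obtained additive error $\epsilon$ from
$O(\epsilon^{-2}k^2\kt\,n\log n)$ sampled elements, and suspected that $k^2$ could be
replaced by $k$. In general it cannot. Once $k$ exceeds a constant and
$n\gtrsim k^3+\kt$, the worst-case number of elements is
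\[
\Theta\big(\min\{n^2,\ \epsilon^{-2}\,k\min\{k,\kt\}\,\kt\,n\}\big).
\]
The lower bound holds even for adaptive algorithms that are told the magnitude of
every element. The extra factor comes from partially overlapping supports. We show
that the linear bound does hold when the supports are disjoint, when they coincide,
and when they have size at most $n/\min\{k,\kt\}$. This last threshold is sharp up
to a logarithm.
\end{abstract}

\section{Introduction}

Sparse principal components summarize a data set by a few directions, each involving
a limited number of the original variables. When the elements of the data matrix are
costly to obtain, one would like to find these directions after seeing only a small
part of the matrix. Our question is how the amount of data needed grows with the
number of directions.

Let $\A\in\R^{m\times n}$ hold $m$ data points in $n$ dimensions. The top-$k$ sparse
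PCA problem with sparsity $r$ is
\begin{equation}\label{eq:spca}
\max_{\V\in\cS}\norm{\A\V}_F^2,\qquad
\cS=\{\V\in\R^{n\times k}:\ \V^T\V=\I,\ \norm{\V^{(i)}}_0\le r\text{ for all }i\}.
\end{equation}
A feasible $\V$ is \emph{$\epsilon$-optimal} if it is within $\epsilon\norm{\A}_2^2$
of the maximum. Throughout, $\kt$ is an upper bound on the stable rank
$\norm{\A}_F^2/\norm{\A}_2^2$, and
\[
\kappa=\min\{k,\kt\}.
\]
The objective never exceeds $\kappa\norm{\A}_2^2$, so only $\epsilon\le\kappa$ is of
interest.

Element-wise sampling gives a sketch that is close to $\A$ in spectral
norm~\cite{AM07,DZ11,AKL13,BKKS21}. Kundu, Drineas and
Magdon-Ismail~\cite{KDM15} (see also~\cite{KDM17}) solve \eqref{eq:spca} on such a
sketch. They sample from a mixture of the distributions proportional to $|\A_{ij}|$
and to $\A_{ij}^2$, and prove that
\begin{equation}\label{eq:kdm}
O\big(\epsilon^{-2}k^2\,\kt\,\max\{m,n\}\log(m+n)\big)
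\end{equation}
samples give an $\epsilon$-optimal solution. In the conclusion of~\cite{KDM15} they
ask whether $k^2$ can be lowered to $k$, and suggest that a finer analysis would do so.

To our knowledge, no existing lower bound bears on this question. Braverman et
al.~\cite{BKKS21} bound from below the size of spectral sparsifiers, for matrices of
stable rank $\Omega(n)$, but a sparse PCA algorithm need not build a sparsifier.
Lounici~\cite{L12} gives minimax bounds with missing observations, and Lee et
al.~\cite{LSH22} study support recovery, both for a single component. The closest
result for several components is that of Vu and Lei~\cite{VL13}. It concerns subspace
error under an eigengap with fully observed data points, and its column-sparse lower
bound assumes $k(r-1)\le n-k$. We will see that the answer to our question changes
only at larger $r$.

Our lower bound allows any \emph{query algorithm}. Such an algorithm is given
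$\norm{\A}_2$ and all the magnitudes $|\A_{ij}|$ for free. It reads at most $s$
elements, chosen adaptively and possibly at random, and returns some $\V\in\cS$ after
unlimited computation. The sampling and thresholding methods of~\cite{KDM15} are of
this kind, whatever is done with the sketch afterwards.

\begin{theorem}[Lower Bound for Sparse PCA]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\ge C$,
$\kt\ge2$, $0<\epsilon\le\kappa/C$, and
\[
C\,(k^3+k\kt/\epsilon)\le r\le n/C,\qquad m\ge C\,k\kappa\kt/\epsilon^2 .
\]
Suppose a query algorithm returns an $\epsilon$-optimal solution with probability at
least $1/2$ on every $m\times n$ matrix of stable rank at most $\kt$. Then
\[
s\ \ge\ \frac{k\,\kappa\,\kt\,r}{C\epsilon^2}.
\]
\end{theorem}

For $\kt\ge k$, $m=n$ and $r=\lfloor n/C\rfloor$, this is
$\Omega(\epsilon^{-2}k^2\kt n)$, which is \eqref{eq:kdm} without its logarithm. One may
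take $n$ polynomial in $k$, so extra logarithmic factors cannot rescue the linear
bound. For $\kt<k$ the theorem leaves some room, and a short argument closes it.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
If $\norm{\A-\At}_2\le\theta\norm{\A}_2$, then every solution of \eqref{eq:spca} for
$\At$ is $(4\sqrt{k\kappa}\,\theta+k\theta^2)$-optimal for $\A$. For
$0<\epsilon\le\kappa$, an $\epsilon$-optimal solution can be found with probability
$3/4$ from $O(\epsilon^{-2}k\kappa\kt(m+n))$ independently sampled elements.
\end{theorem}

\begin{corollary}[Sampling Complexity]\label{cor:main}
Let $k\ge C$, $\kt\ge2$, $0<\epsilon\le\kappa/C$ and $m=n\ge C'(k^3+\kt)$, where $C'$
is a large absolute constant. In the worst case over $r$, the number of elements
needed for an $\epsilon$-optimal solution is
$\Theta(\min\{n^2,\epsilon^{-2}k\kappa\kt n\})$.
\end{corollary}

So the correct replacement for $k^2$ is $k\min\{k,\kt\}$. The suspicion
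of~\cite{KDM15} is right for bounded stable rank, and their bound is tight up to its
logarithm as soon as $\kt\ge k$. The next result locates the cause. In (b) and (c),
optimality is measured within the restricted feasible set.

\begin{theorem}[When Linear Dependence Suffices]\label{thm:linear}
Let $0<\epsilon\le1$. In each of the following cases, an $\epsilon$-optimal solution
can be found with probability $3/4$ from
$O\big(\epsilon^{-2}k\,\kt\,(m+n\log(2n/\epsilon))\big)$ independently sampled elements:
\begin{enumerate}
\item[(a)] problem \eqref{eq:spca} with $r\le n/\kappa$;
\item[(b)] problem \eqref{eq:spca} with pairwise disjoint supports, as in~\cite{APKD15};
\item[(c)] problem \eqref{eq:spca} with at most $r$ non-zero rows in $\V$, provided
$n\ge k\kappa\kt/\epsilon$. This includes ordinary PCA ($r=n$).
\end{enumerate}
\end{theorem}

The proviso in (c) holds whenever $\epsilon^{-2}k\kappa\kt n\le n^2$. The threshold in
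(a) is sharp up to the logarithm, since the bound of Theorem~\ref{thm:lower} exceeds
$\epsilon^{-2}k\kt n$ by a factor of order $r/(n/\kappa)$.

\paragraph{Discussion.}
The natural hard instance is a direct sum of $k$ one-component instances. It has
$kr\le n$, so by Theorem~\ref{thm:linear}(a) it cannot refute the linear bound. We
need an instance in which each coordinate carries about $k$ independent decisions, one
per component, each affecting the variance to first order. We construct one in which
orthogonality holds $\Theta(kr)$ such decisions in a tie, and we certify its optimum.
A faint random signal then breaks the ties.

The condition $n\gtrsim k^3$ costs little in the main case: for $\kt\ge k$,
$\epsilon\le1$ and $m=n$, the bound \eqref{eq:kdm} is below $n^2$ only if
$n\gtrsim k^3$. Our constants are large and have not been optimized. All the results
count elements. The estimators in Theorems~\ref{thm:upper} and~\ref{thm:linear} take
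exponential time, and \eqref{eq:kdm} likewise assumes an exact solver for
\eqref{eq:spca}.

\paragraph{Notation.}
$\V^{(i)}$ is column $i$ of $\V$, and $[n]=\{1,\dots,n\}$. For vectors, $\norm{\cdot}$
is the Euclidean norm, $\norm{\cdot}_4$ the $\ell_4$ norm and $\norm{\cdot}_0$ the size
of the support; $\x_S$ is the restriction of $\x$ to $S$. For matrices,
$\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and
$\ip{\X}{\Y}=\mathrm{trace}(\X^T\Y)$. We use the standard facts that the unit sphere
of $\R^p$ has a $1/4$-net of size at most $9^p$, and that
$\norm{\X}_2\le2\max\x^T\X\y$ as $\x,\y$ range over such nets.

\section{A Sparse PCA Problem with Many Solutions}

This section proves Theorem~\ref{thm:lower}. We first build a fixed matrix $\B$ whose
sparse PCA problem has a large family of tied, nearly optimal solutions. In
Section~\ref{sec:random} we perturb it to favor one of them, and hide the perturbation
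in random signs.

Assume the hypotheses of Theorem~\ref{thm:lower} with $C$ large, and fix $q=2^{18}$.
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $q$ but not
on $C$.

\paragraph{The construction.}
Let $L=\lfloor(k-1)/q\rfloor$ and $d=qL$, so that $k/2\le d<k$. Let $\FF$ be a field
of characteristic two with $k<|\FF|\le2k$. Since $r\ge Ck^3$, there is a multiple
$\rho$ of $|\FF|^3$ in $[0.85r,0.9r]$. Let $N$ be the largest multiple of $|\FF|$ not
exceeding $r-\rho-k$. Then
\begin{equation}\label{eq:sizes}
k\le r-\rho-N\le3k,\qquad r\le5\rho/4,\qquad r/20\le N\le\rho/4 .
\end{equation}
Among the $n$ coordinates, set aside disjoint sets $D$, $R$, $Q$ of sizes $q\rho$,
$2N$, $k-1$, and one more coordinate with unit vector $\e_0$. Identify $R$ with
$[N]\times\{+,-\}$. Vectors defined on one of these sets are extended by zero.

On $D$ we need signs $s_1,\dots,s_L:D\to\{\pm1\}$ and labels $c_1,\dots,c_L:D\to[q]$.
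At a uniformly random point of $D$, the signs must be uniform and 4-wise independent,
the labels uniform and pairwise independent, and the two families independent of each
other. The usual BCH construction~\cite{ABI86} provides this. Take distinct non-zero
$\omega_l\in\FF$ and an $\FF_2$-linear surjection $\pi:\FF\to\FF_2^{18}$. Let $D$
consist of $\rho/|\FF|^3$ copies of $\FF^3\times\FF_2^{18}$, and at $(z_1,z_2,z_3,z_4)$
put
\[
s_l=(-1)^{\mathrm{Tr}(z_1\omega_l+z_2\omega_l^3)},\qquad c_l=\pi(z_3\omega_l)+z_4 .
\]
Let $\chi_1,\dots,\chi_L\in\{\pm1\}^N$ be orthogonal; repeated additive characters of
$\FF$ will do. For $l\in[L]$ and $i\in[q]$ define
\[
\f_{l,i}(j)=\frac{s_l(j)\,\mathbf 1[c_l(j)=i]}{\sqrt\rho},\qquad
\bphi_l=\frac1{\sqrt q}\sum_{i=1}^q\f_{l,i}=\frac{s_l}{\sqrt{q\rho}},\qquad
\h_l(j,\pm)=\frac{\chi_l(j)}{\sqrt{2N}} .
\]
The first two live on $D$ and the third on $R$. Collect them as the columns of
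$\F\in\R^{n\times d}$ and $\PHI,\HH\in\R^{n\times L}$. Each of these three matrices
has orthonormal columns. For $a=(l,i)$, the support $S_a$ of $\f_a$ has size $\rho$.
With $\mu=\sqrt{1-14/q}$ and $\lambda^2=\kappa/(100k)$, set
\[
\W=\begin{pmatrix}\mu\F^T\\ (4\PHI+2\HH)^T\\ \I_Q\end{pmatrix},\qquad
\B=\begin{pmatrix}\lambda\W\\ \e_0^T\end{pmatrix},\qquad
M=1+\lambda^2(k-1+10L),
\]
where the rows of $\I_Q$ are the coordinate vectors of $Q$. Note that
$\norm{\W}_2^2\le21$ and $\norm{\W}_F^2\le3k$. The main step is the following bound,
whose proof we defer.

\begin{lemma}[Certificate]\label{lem:cert}
Every $\V\in\cS$ satisfies $\norm{\B\V}_F^2\le M+\lambda^2k^2/r$.
\end{lemma}

\paragraph{The tied solutions.}
Let $\Z\in\{\pm1\}^{N\times d/2}$ have its columns indexed by $(l,i)\in[L]\times[q/2]$.
Define unit vectors on $R$ by
\[
\btau_{l,i}(j,\pm)=\pm\Z_{j,(l,i)}/\sqrt{2N},\qquad \btau_{l,i+q/2}=-\btau_{l,i},
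\]
and collect them in $\T\in\R^{n\times d}$. Then $\norm{\T}_2^2=2\norm{\Z}_2^2/N$. We
measure the agreement of $\V$ with $\Z$ by
\[
\Gamma_{\Z}(\V)=\ip{\F^T\V}{\T^T\V}=\ip{\T}{\V\V^T\F},
\qquad\text{and set}\quad \gamma=\frac{d}{4\sqrt q}.
\]

\begin{lemma}[Many solutions]\label{lem:many}
If $\norm{\T}_2^2\le q$, there is a $\V_{\Z}\in\cS$ with $\norm{\B\V_{\Z}}_F^2=M$ and
$\Gamma_{\Z}(\V_{\Z})=2\gamma$.
\end{lemma}

\begin{proof}
Let $\Y$ have the $d$ columns
\[
\y_{l,i}=\frac1{\sqrt2}\Big(\f_{l,i}+\frac{\h_l+\btau_{l,i}}{\sqrt q}\Big).
\]
The vector $\h_l+\btau_{l,i}$ vanishes at exactly one of $(j,+)$ and $(j,-)$, so each
column has $\rho+N$ non-zero entries. Let $\J\in\R^{L\times d}$ map $\e_{l,i}$ to
$\e_l$. The ranges of $\F$, $\HH$ and $\T$ are mutually orthogonal, hence
\[
\Y^T\Y=\tfrac12\big(\I+\J^T\J/q+\T^T\T/q\big).
\]
Here $\J^T\J/q$ is an orthogonal projection, and $\T$ vanishes on its range because
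$\sum_i\btau_{l,i}=0$. Therefore $\Y^T\Y\preceq\I$.

We now use the standard dilation of a contraction~\cite{H50}. Pad $\Y$ with zero
columns until it has $k-1$, place $(\I-\Y^T\Y)^{1/2}$ in the rows $Q$, and append the
column $\e_0$. The result $\V_{\Z}$ has orthonormal columns, each with at most
$\rho+N+k\le r$ non-zero entries.

For $\y=\y_{l,i}$ we have $\F^T\y=\e_{l,i}/\sqrt2$ and
$\PHI^T\y=\HH^T\y=\e_l/\sqrt{2q}$. Thus $\norm{\W\y}^2=\frac12(1+22/q)$, while
$\norm{\y}^2=\frac12(1+2/q)$. Since $\W$ is an isometry on $Q$, the completed column
$\vv$ has $\norm{\W\vv}^2=1+10/q$. The padded columns have $\norm{\W\vv}^2=1$. So
$\norm{\W\V_{\Z}}_F^2=k-1+10L$, which gives the value $M$. Finally,
$\Gamma_{\Z}(\V_{\Z})=\ip{\I/\sqrt2}{\T^T\T/\sqrt{2q}}=d/(2\sqrt q)$.
\end{proof}

\paragraph{A Proof of Lemma~\ref{lem:cert}.}
We first show that a sparse vector close to the range of $\F$ is close to a multiple of
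a single column. The independence properties give, for all $\x\in\R^d$,
\[
\norm{\F\x}_4^4=\frac q\rho\,\E\Big(\sum_l s_l\,x_{l,c_l}\Big)^4
\le\frac1\rho\Big(\norm{\x}_4^4+\frac3q\norm{\x}^4\Big).
\]
By Cauchy--Schwarz, for every $S\subseteq D$,
\begin{equation}\label{eq:four}
\norm{(\F\x)_S}^4\le\frac{|S|}\rho\Big(\norm{\x}_4^4+\frac3q\norm{\x}^4\Big).
\end{equation}
Similarly, if $a=(l,i)$ and $x_a=0$, then
\begin{equation}\label{eq:two}
\norm{(\F\x)_{S_a}}^2=q\sum_{l'\ne l}\E\big[\mathbf 1[c_l=i]\,x_{l',c_{l'}}^2\big]
\le\norm{\x}^2/q .
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\uu$ be supported on at most $5\rho/4$ coordinates of $D$. Let $\x=\F^T\uu$, and
let $a$ maximize $|x_a|$. Then
$\norm{\uu-x_a\f_a}^2\le6\,(\norm{\uu}^2-\norm{\x}^2)$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\uu$, let $\x'=\x-x_a\e_a$, and let
$\zeta=\norm{\uu-\F\x}$. Then $\zeta^2=\norm{\uu}^2-\norm{\x}^2$ and
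$\norm{\uu-x_a\f_a}^2=\zeta^2+\norm{\x'}^2$. It suffices to show
$\zeta^2\ge\norm{\x'}^2/5$. We use $\zeta\ge\norm{(\F\x)_{D\setminus S}}$ in each of
three cases.

\emph{Case 1: $|x_a|\le\norm{\x'}$.} Then
$\norm{\x}_4^4\le x_a^2\norm{\x}^2\le\norm{\x}^4/2$. By \eqref{eq:four},
$\norm{(\F\x)_S}^2\le\frac45\norm{\x}^2$, so $\zeta^2\ge\norm{\x}^2/5$.

\emph{Case 2: $|S\setminus S_a|\le\rho/2$.} Outside $S_a$ we have $\F\x=\F\x'$. Apply
\eqref{eq:two} to $\x'$, and \eqref{eq:four} to $\x'$ and $S\setminus S_a$. This gives
\[
\zeta^2\ge\norm{(\F\x')_{D\setminus(S\cup S_a)}}^2
\ge\Big(1-\tfrac1q-\sqrt{\tfrac12(1+3/q)}\Big)\norm{\x'}^2\ge\norm{\x'}^2/5 .
\]

\emph{Case 3: neither holds.} Then $|S\cap S_a|\le3\rho/4$, so
$|S_a\setminus S|\ge\rho/4$. By \eqref{eq:two},
\[
\zeta\ge\norm{(\F\x)_{S_a\setminus S}}\ge\frac{|x_a|}2-\frac{\norm{\x'}}{\sqrt q}
\ge\Big(\frac12-\frac1{512}\Big)\norm{\x'}\ge\frac{\norm{\x'}}{\sqrt5}.\qedhere
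\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We claim that every $\vv$ with $\norm{\vv}_0\le r$ satisfies
\begin{equation}\label{eq:dual}
\norm{\W\vv}^2\le(1+k/r)\norm{\vv}^2+5\norm{(\PHI+\HH)^T\vv}^2 .
\end{equation}
The last term is a Lagrange multiplier for the constraint $\V\V^T\preceq\I$, which
also underlies the relaxations in~\cite{CP22}. To deduce the lemma, let
$b=\norm{\V^T\e_0}^2\le1$. Apply \eqref{eq:dual} to the columns of $\V$ with their
$\e_0$-coordinate removed. Orthogonality gives
$\norm{(\PHI+\HH)^T\V}_F^2\le\norm{\PHI+\HH}_F^2=2L$, and so
\[
\norm{\B\V}_F^2\le b+\lambda^2\big(k-b+k^2/r+10L\big)\le M+\lambda^2k^2/r .
\]

We now prove \eqref{eq:dual}. Coordinates outside $D\cup R$ add at least as much to
the right side as to the left. So let $\vv=\uu+\w$, with $\uu$ on $D$ and $\w$ on $R$.
Put $\x=\F^T\uu$, $\bxi=\PHI^T\uu$ and $\y=\HH^T\w$. We must show
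$G\le(k/r)\norm{\vv}^2$, where
\begin{align*}
G&=\norm{\W\vv}^2-\norm{\vv}^2-5\norm{\bxi+\y}^2\\
&=\big(\mu^2\norm{\x}^2-\norm{\uu}^2\big)
+\big(11\norm{\bxi}^2+6\,\bxi^T\y-\norm{\y}^2\big)-\norm{\w}^2 .
\end{align*}
The multiplier has made $G$ concave in $\y$, which is what allows the ties.

Take $a=(l,i)$ from Lemma~\ref{lem:rigid}, and let $\uu'=\uu-x_a\f_a$ and
$p=x_a/\sqrt q$. That lemma bounds the first bracket:
\begin{equation}\label{eq:b1}
\mu^2\norm{\x}^2-\norm{\uu}^2\le-\norm{\uu'}^2/6-14p^2 .
\end{equation}
For the second bracket, write $\bxi=p\e_l+\bxi'$ with $\bxi'=\PHI^T\uu'$, and
$\y=p\e_l+\y'$. Expand, and use $6\bxi'^T\y'-\norm{\y'}^2\le9\norm{\bxi'}^2$:
\begin{align}
11\norm{\bxi}^2+6\,\bxi^T\y-\norm{\y}^2
&=16p^2+28p\,\xi'_l+4p\,(y_l-p)+11\norm{\bxi'}^2+6\bxi'^T\y'-\norm{\y'}^2\nonumber\\
&\le12p^2+28p\,\xi'_l+4p\,y_l+20\norm{\bxi'}^2 .\label{eq:b2}
\end{align}
Maximizing over each non-zero coordinate of $\w$ separately,
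\begin{equation}\label{eq:b3}
4p\,y_l-\norm{\w}^2=\sum_{j:\,w_j\ne0}\big(4p\,\h_l(j)w_j-w_j^2\big)
\le2p^2\norm{\w}_0/N .
\end{equation}
Let $n_+$ count the non-zero entries of $\uu$ outside $S_a$, and $n_-$ its zero
entries inside $S_a$. Then $\norm{\uu}_0=\rho+n_+-n_-$, so \eqref{eq:sizes} gives
$\norm{\w}_0\le N+3k-n_++n_-$. Adding \eqref{eq:b1}--\eqref{eq:b3}, the terms
$-14p^2+12p^2+2p^2$ cancel, and
\begin{equation}\label{eq:sum}
G\le\frac{6kp^2}N+\frac{2p^2n_-}N+\Big(28p\,\xi'_l-\frac{2p^2n_+}N\Big)
+20\norm{\bxi'}^2-\frac{\norm{\uu'}^2}6 .
\end{equation}
The last term absorbs the three before it, as follows.
\begin{itemize}
\item At the $n_-$ zeros, $\uu'$ has entries of magnitude $|x_a|/\sqrt\rho$. Hence
$2p^2n_-/N\le\frac{2\rho}{qN}\norm{\uu'}^2\le\frac{40}q\norm{\uu'}^2$.
\item On $S_a$ we have $\bphi_l=\f_a/\sqrt q$, and $\uu'\perp\f_a$. So only the $n_+$
entries outside $S_a$ contribute to $\xi'_l$, and
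$|\xi'_l|\le\sqrt{n_+/(q\rho)}\,\norm{\uu'}$. By the AM--GM inequality,
$28p\,\xi'_l-2p^2n_+/N\le\frac{98N}{q\rho}\norm{\uu'}^2\le\frac{25}q\norm{\uu'}^2$.
\item The support $S$ of $\uu'$ has size at most $9\rho/4$. For a unit vector
$\mathbf g\in\R^L$, apply \eqref{eq:four} to the vector with entries $g_{l'}/\sqrt q$,
indexed by $(l',i')$. This gives $\norm{(\PHI\mathbf g)_S}^2\le3/\sqrt q$. Hence
$20\norm{\bxi'}^2\le\frac{60}{\sqrt q}\norm{\uu'}^2$.
\end{itemize}
Since $65/q+60/\sqrt q<1/6$, inequality \eqref{eq:sum} gives
$G\le6kx_a^2/(qN)\le(k/r)\norm{\vv}^2$.
\end{proof}

\subsection{A Random-Sign Data Matrix}\label{sec:random}

Draw $\Z$ uniformly at random, and let
\[
\eta=\frac{2\epsilon}{\lambda^2\gamma}=\Theta(\epsilon/\kappa).
\]
For large $C$ we have $\eta\le1/(16\sqrt q)$. Form $\W_{\Z}$ and $\B_{\Z}$ from $\W$ and
$\B$ by replacing the block $\mu\F^T$ with $\mu\F^T+\eta\T^T$. Then
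\begin{equation}\label{eq:pert}
\norm{\B_{\Z}\V}_F^2=\norm{\B\V}_F^2+2\lambda^2\mu\eta\,\Gamma_{\Z}(\V)
+\lambda^2\eta^2\norm{\T^T\V}_F^2 .
\end{equation}

Let $t=\lfloor m/(2d)\rfloor$ and $m'=dt$, so that $m/4\le m'\le m/2$. Repeat each of the
first $d$ rows of $\B_{\Z}$ a total of $t$ times, scaled by $1/\sqrt t$. Keep its other
$L+k\le m/2$ rows, and pad with zero rows. The resulting $m\times n$ matrix is
$\U\B_{\Z}$, for a fixed $\U$ with orthonormal columns. It depends on $\Z$ only in the
$m'\times2N$ block formed by the repeated rows and the columns $R$. The entries there
are $\pm\lambda\eta/\sqrt{2Nt}=\pm\beta\nu$, where
\begin{equation}\label{eq:beta}
\nu^2=\frac{\kt}{8Nm'},\qquad
\beta^2=\frac{4\lambda^2\eta^2d}{\kt}=O\Big(\frac{\epsilon^2}{\kappa\kt}\Big),
\qquad \beta\le\eta<1 .
\end{equation}
The data matrix $\A$ is obtained by rounding each entry of this block independently to
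$\pm\nu$, preserving its mean. This is the quantization of Achlioptas and
McSherry~\cite{AM07}. Each sign in the block is a coin of bias $\pm\beta$, and the
magnitudes $|\A_{ij}|$ are deterministic. Moreover,
\[
\norm{\A}_2\ge1,\qquad \norm{\A}_F^2\le1+3k\lambda^2+\kt/4\le\kt,
\]
so the stable rank of $\A$ is always at most $\kt$.

\begin{lemma}[Good solutions agree with $\Z$]\label{lem:agree}
With probability at least $3/4$, we have $\norm{\A}_2=1$, and every $\epsilon$-optimal
$\V$ satisfies $\Gamma_{\Z}(\V)>\gamma$.
\end{lemma}

\begin{proof}
Suppose $\X$ is a $p_1\times p_2$ random matrix and $\x^T\X\y$ is centered and
sub-Gaussian with variance proxy $\sigma^2$ for all unit $\x,\y$. A union bound over
$1/4$-nets gives $\norm{\X}_2\le6\sigma\sqrt{p_1+p_2}$, except with probability
$e^{-2(p_1+p_2)}$. Let $\DEL=\A-\U\B_{\Z}$. By Hoeffding's lemma, the bound applies to
$\Z$ with $\sigma=1$. Given $\Z$, it applies with $\sigma=\nu$ to the non-zero blocks
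of $\DEL$ and $\U^T\DEL$, of sizes $m'\times2N$ and $d\times2N$. So with probability
at least $3/4$,
\[
\norm{\T}_2^2\le144,\qquad
\norm{\DEL}_2^2=O(\kt/r+\kt/m),\qquad
\norm{\U^T\DEL}_2^2=O(\kt/m).
\]
Assume these bounds. Then $\norm{\W_{\Z}}_2\le\sqrt{21}+12\eta\le5$. The last row of
$\U^T\DEL$ is zero, so for all $\V\in\cS$,
\begin{equation}\label{eq:noise}
\begin{split}
\big|\norm{\A\V}_F^2-\norm{\B_{\Z}\V}_F^2\big|
&\le10k\lambda\norm{\U^T\DEL}_2+k\norm{\DEL}_2^2\\
&=O\Big(\sqrt{k\kappa\kt/m}+k\kt/r+k\kt/m\Big)\le\epsilon/4,
\end{split}
\end{equation}
by the hypotheses on $m$ and $r$. In particular $\norm{\DEL}_2\le1/2$. Now $\A$ is the
direct sum of the single entry $1$ and a block of norm at most $5\lambda+1/2\le1$.
Hence $\norm{\A}_2=1$.

Suppose that $\V\in\cS$ has $\Gamma_{\Z}(\V)\le\gamma$. Combine \eqref{eq:pert} with
Lemmas~\ref{lem:cert} and~\ref{lem:many}, and use $\norm{\T^T\V}_F^2\le d$:
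\[
\norm{\B_{\Z}\V_{\Z}}_F^2-\norm{\B_{\Z}\V}_F^2
\ge\lambda^2\big(2\mu\eta\gamma-k^2/r-\eta^2d\big).
\]
Here $2\mu\ge3/2$. Also $\eta^2d\le\eta\gamma/4$, since $\eta\le1/(16\sqrt q)$, and
$k^2/r\le\eta\gamma/4=50k\epsilon/\kappa$, since $r\ge k\kt/\epsilon$. So the gap is at
least $\lambda^2\eta\gamma=2\epsilon$. By \eqref{eq:noise}, the gap for $\A$ is at least
$3\epsilon/2$, and $\V$ is not $\epsilon$-optimal.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Run the algorithm on $\A$, always telling it that $\norm{\A}_2=1$. This is true on the
event of Lemma~\ref{lem:agree}. Off that event, we force it to stop within $s$ queries
and return a member of $\cS$. Its output $\V$ then satisfies
\begin{equation}\label{eq:succ}
\PP[\Gamma_{\Z}(\V)>\gamma]\ge1/4 .
\end{equation}
Fix its random bits so that \eqref{eq:succ} still holds. All of its free input is
deterministic, so we may assume that it reads only distinct entries of the random block.

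Let $\PP_0$ be the law under which $\Z$ is uniform and the signs in the block are fair
coins independent of $\Z$. Under $\PP_0$, the output $\V$ is independent of $\Z$. For
fixed $\V$, the quantity $\Gamma_{\Z}(\V)=\ip{\T}{\V\V^T\F}$ is linear in $\Z$. Each
entry of $\Z$ appears four times in $\T$, so the squared coefficients sum to at most
$\frac4{2N}\norm{\V\V^T\F}_F^2\le2d/N$. Hoeffding's inequality gives
\[
\PP_0[\Gamma_{\Z}(\V)>\gamma]\le\exp\Big(-\frac{\gamma^2N}{4d}\Big)
=\exp\Big(-\frac{dN}{64q}\Big).
\]
Let $\sigma_j$ be the $j$th sign read, and $\beta z_j$ the mean of that sign under
$\PP$ given $\Z$. Here $z_j\in\{\pm1\}$ is determined by $\Z$ and the earlier answers.
The likelihood ratio of $(\Z,\sigma_1,\sigma_2,\dots)$ is
$\Lambda=\prod_j(1+\beta z_j\sigma_j)$. Conditioning on one answer at a time gives
$\E_0\Lambda^2\le(1+\beta^2)^s$. By Cauchy--Schwarz,
\begin{equation}\label{eq:final}
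\PP[\Gamma_{\Z}(\V)>\gamma]^2\le\exp\Big(s\beta^2-\frac{dN}{64q}\Big).
\end{equation}
For large $C$, \eqref{eq:succ} and \eqref{eq:final} force $s\ge dN/(128q\beta^2)$. By
\eqref{eq:sizes} and \eqref{eq:beta}, this is $\Omega(k\kappa\kt r/\epsilon^2)$. \qed

\medskip
For $s\le dN/(128q\beta^2)$, the right side of \eqref{eq:final} is $e^{-\Omega(kr)}$.
By a union bound, the theorem therefore still holds if the algorithm also receives
$ckr$ bits of arbitrary advice about $\A$, for a small absolute constant $c$.

\section{Sparse PCA from Few Samples}

We now prove the upper bounds and the corollary. Scale so that $\norm{\A}_2=1$. Then
$\norm{\A}_F^2\le\kt$, and $\norm{\A\V}_F^2\le\kappa$ for all feasible $\V$. Elements are
drawn independently, with any probabilities $p_{ij}\ge\A_{ij}^2/(2\norm{\A}_F^2)$. The
hybrid distribution of~\cite{KDM15} with equal weights is one choice. We use the
standard median-of-means estimator. Part (ii) below follows the approach of Lugosi and
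Mendelson~\cite{LM19} to mean estimation in a general norm.

\begin{lemma}\label{lem:mom}
Let $0<\delta,\theta\le1$. Each of the following succeeds with probability $0.9$.
\begin{enumerate}
\item[(i)] Given a finite list $\mathcal X$ of matrices with $\norm{\X}_F\le1$, one can
estimate every $\ip{\A}{\X}$ to within $\delta$ from
$O(\delta^{-2}\kt\log(2|\mathcal X|))$ samples.
\item[(ii)] One can find $\At$ with $\norm{\A-\At}_2\le\theta$ from
$O(\theta^{-2}\kt(m+n))$ samples.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sample $(i,j)$, the variable $\A_{ij}\X_{ij}/p_{ij}$ has mean $\ip{\A}{\X}$ and
second moment at most $2\kt$. By Chebyshev's inequality, an average of
$\lceil8\kt/\delta^2\rceil$ copies is within $\delta$ with probability $3/4$. The median
of $O(\log(2|\mathcal X|))$ such averages gives (i), by a union bound.

For (ii), apply (i) with $\delta=\theta/4$ to the matrices $\x\y^T$, where $\x,\y$ range
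over $1/4$-nets. Return any $\At$ that agrees with all the estimates to within
$\theta/4$; the matrix $\A$ is one candidate. Then $|\x^T(\A-\At)\y|\le\theta/2$ on the
nets, so $\norm{\A-\At}_2\le\theta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $\DEL=\At-\A$. For $\V\in\cS$,
\[
\norm{\At\V}_F^2-\norm{\A\V}_F^2=2\ip{\A\V}{\DEL\V}+\norm{\DEL\V}_F^2
\in\big[-2\sqrt{k\kappa}\,\theta,\ 2\sqrt{k\kappa}\,\theta+k\theta^2\big].
\]
As in the surrogate bound of~\cite{KDM15}, a maximizer for $\At$ loses at most the
length of this interval. For $\theta=\epsilon/(5\sqrt{k\kappa})$ the length is at most
$\epsilon$, and Lemma~\ref{lem:mom}(ii) gives the number of samples. \qed

\paragraph{Proof of Corollary~\ref{cor:main}.}
For the upper bound, use Theorem~\ref{thm:upper} or read the whole matrix. For the lower
bound, let $r=\lfloor n/C\rfloor$ and
$\epsilon'=\max\{\epsilon,(Ck\kappa\kt/n)^{1/2}\}$. Since
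$k\kt/\kappa=\max\{k,\kt\}\le n/C'$, we have $k\kt/\epsilon'\le n/\sqrt{CC'}$, and
$\epsilon'\le\kappa/C$ for large $C'$. So Theorem~\ref{thm:lower} applies with
$\epsilon'$. An $\epsilon$-optimal solution is also $\epsilon'$-optimal, hence
$s\ge(r/C)\min\{k\kappa\kt/\epsilon^2,\,n/C\}$. \qed

\paragraph{Proof of Theorem~\ref{thm:linear}.}
We first compute a coarse sketch, and then correct it with fresh samples. Let
$\theta^2=\epsilon/(100k)$, and obtain $\At$ from Lemma~\ref{lem:mom}(ii) using
$O(k\kt(m+n)/\epsilon)$ samples. For feasible $\V$,
\[
\norm{\A\V}_F^2=2\ip{\A}{\At\V\V^T}-\norm{\At\V}_F^2+\norm{(\A-\At)\V}_F^2 .
\]
The last term lies in $[0,\epsilon/100]$, the middle term is known, and
$\norm{\At\V\V^T}_F\le2\sqrt\kappa$.

Suppose that from $\At$ we can build a list $\mathcal N$ of feasible solutions, one of
which is $(\epsilon/2)$-optimal. By Lemma~\ref{lem:mom}(i), a further
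$O(\epsilon^{-2}\kappa\kt\log(2|\mathcal N|))$ samples estimate the inner product to
within $\epsilon/10$ for all $\V\in\mathcal N$. The member with the best estimated
objective then loses at most $\epsilon/2+4\epsilon/10+\epsilon/100<\epsilon$. It
remains to find a list with
\begin{equation}\label{eq:list}
\log|\mathcal N|=O\big((kn/\kappa)\log(2n/\epsilon)\big).
\end{equation}

The objective is $2\sqrt k$-Lipschitz in Frobenius norm on feasible solutions. By a
volume argument, the feasible solutions in a $p$-dimensional subspace of
$\R^{n\times k}$ have a subset of size at most $(17k/\epsilon)^p$ that covers them to
within $\epsilon/(8\sqrt k)$. Passing to this subset loses at most $\epsilon/4$. So we
need a small family of low-dimensional subspaces, one of which contains an
$(\epsilon/4)$-optimal solution.

In case (a), the support patterns give at most $n^{kr}$ subspaces of dimension
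$kr\le kn/\kappa$. In case (b), assigning each coordinate to one component gives $k^n$
subspaces of dimension $n\le kn/\kappa$. Both yield \eqref{eq:list}.

In case (c), consider each of the at most $2^n$ sets $S$ of $r\ge k$ coordinates. Let
$\A_S$ and $\At_S$ be the corresponding column submatrices, and let
$h=\min\{r,\lceil\kt/\theta^2\rceil\}\ge k$. Let $\bm\Pi$ project onto the top $h$ right
singular vectors of $\At_S$. Since $\sigma_{h+1}(\A_S)\le\theta$, Weyl's inequality gives
$\sigma_{h+1}(\At_S)\le2\theta$, and so $\norm{\A_S(\I-\bm\Pi)}_2\le3\theta$. Therefore
\[
\A_S\A_S^T\preceq\A_S\bm\Pi\A_S^T+9\theta^2\I .
\]
Compare the sums of the top $k$ eigenvalues. Some solution with columns in the range of
$\bm\Pi$ is within $9k\theta^2\le\epsilon/4$ of the best solution supported on $S$. Such
solutions lie in a subspace of dimension $kh=O(k^2\kt/\epsilon)=O(kn/\kappa)$, and
\eqref{eq:list} follows. \qed

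\paragraph{Conclusion.}
For square matrices, the bound \eqref{eq:kdm} admits exactly two improvements in terms
of $n,k,\kt$ and $\epsilon$, within the range of Corollary~\ref{cor:main} and short of
reading the whole matrix. The logarithm can be removed, and $k^2$ can be replaced by
$k\min\{k,\kt\}$. Adaptivity and knowledge of the magnitudes give nothing further.
Disjoint or common supports, by contrast, save a factor of $\min\{k,\kt\}$, up to a
logarithm. We have not settled the range $k\lesssim n\ll k^3$, which would need a smaller
substitute for the sample space behind Lemma~\ref{lem:rigid}. It is also open whether
the guarantees of Theorem~\ref{thm:linear} hold for the plain sketch
of~\cite{KDM15}, without the correction step.

\end{document}
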